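# Adaptive Multi-Parameter ADMM: Bounded Iteration Counts after Identification, and Cycling before It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaupa and Johansson proposed a per-constraint penalty rule for ADMM and proved a local rate that corresponds to $O(\sqrt{\log(1/\varepsilon)})$ iterations for tolerance $\varepsilon$. We ask whether the count has to grow at all when the residual floor of the rule is kept below the tolerance. After active-set identification it does not. For an arbitrary constraint matrix, the unclipped rule stops within a number of iterations that is bounded independently of the tolerance and of the initial residual. This number can be linear in the number of constraints. For almost every warm start of a nondegenerate problem, however, it is set by the quarter period of a discrete harmonic oscillator and does not depend on the dimension. Before identification the answer is the opposite: we give a two-variable strictly convex problem on which the algorithm, with all of its published constants, never terminates.

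## I. Introduction

The Alternating Direction Method of Multipliers (ADMM) is a standard solver for the quadratic programs (QPs) of Model Predictive Control (MPC) [1], [2]. A controller must return its answer within a fixed sampling period, so it matters how many iterations each additional digit costs. With a fixed penalty, local convergence is typically linear [3], and all digits cost about the same.

Zaupa and Johansson [4] adapt one penalty per constraint by a square-root residual-balancing rule. In their experiments, tightening the tolerance from $10^{-3}$ to $10^{-9}$ costs only two to eight iterations. They prove a local rate $e^{-\Theta(k^2)}$ for box constraints, assuming that the active set is identified and that the penalties are not clipped. Their proof uses only a safeguard that moves each penalty by a small fixed factor. The square-root update itself, which compares each residual with a floor $\eta$, plays no part in it.

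In this paper we ask what that update achieves. *If $\eta$ is kept below the tolerance, is the iteration count bounded as the tolerance tends to zero?* The answer has two parts.

* **After identification, it is.** Theorem 1 bounds the count without any rank condition on the constraints. Theorem 2 gives the exact number of penalty updates for almost every warm start, and Proposition 3 shows that the worst case is linear in the number of constraints. The analysis also extends the rate of [4] to general constraint matrices, a case left open there.
* **From a cold start, it need not be.** Theorem 3 gives a fixed two-variable problem on which the unclipped rule never terminates once $\eta$ is small. A rescaled copy defeats the clipped rule with its published constants. Thus finite identification, which [4] lists as a goal for future work, fails in general.

To our knowledge, neither a tolerance-independent bound nor a counterexample was known for this rule. All statements concern exact arithmetic.

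Section II recalls the algorithm and earlier results. Section III treats the iterations after identification, Section IV treats cold starts, and Section V concludes.

## II. Background

### A. ADMM

We consider a feasible QP in the condensed form used in MPC,

$$
\text{minimize}\quad f(w)=\tfrac12w^\top Hw+g^\top w\qquad\text{subject to}\quad a\le Gw\le b. \tag{1}
$$

Here $H\succ0$, the matrix $G\in\mathbb R^{m\times n}$ has no zero row, and bounds may be infinite. With a positive diagonal penalty $\rho^{(k)}$, the iteration is

$$
\begin{aligned}
w^{(k+1)}&=\arg\min_w\ f(w)+\tfrac12\|Gw-z^{(k)}+(\rho^{(k)})^{-1}y^{(k)}\|^2_{\rho^{(k)}},\\
z^{(k+1)}&=\Pi_{[a,b]}\big(Gw^{(k+1)}+(\rho^{(k)})^{-1}y^{(k)}\big),\\
y^{(k+1)}&=y^{(k)}+\rho^{(k)}(Gw^{(k+1)}-z^{(k+1)}).
\end{aligned}\tag{2}
$$

The residuals are $r_p^{(k)}=Gw^{(k)}-z^{(k)}$ and $r_d^{(k)}=G^\top\rho^{(k-1)}(z^{(k)}-z^{(k-1)})$. The algorithm stops when

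$$
R^{(k)}:=\max\{\|r_p^{(k)}\|_\infty,\|r_d^{(k)}\|_\infty\}\le\varepsilon. \tag{3}
$$

### B. Adaptive ADMM

The rule of [4] changes the penalty when $k$ is a positive multiple of a period $K$ and (3) fails. Writing $\rho=\rho^{(k-1)}$, it sets

$$
\begin{aligned}
\phi_i&=\sqrt{\frac{\max\{\eta,|r_p^{(k)}|_i\}}{\max\{\eta,\rho_i|z^{(k)}-z^{(k-1)}|_i\}}},\qquad
\tilde\rho_i=\begin{cases}\rho_i\min\{\phi_i,\mu_1\}&\text{if }y_i^{(k)}=0,\\ \rho_i\max\{\phi_i,\mu_2\}&\text{otherwise,}\end{cases}\\
\rho_i^{(k)}&=\rho_i^{1-\alpha}\,\Pi_{[\underline\rho,\overline\rho]}(\tilde\rho_i)^{\alpha},
\end{aligned}\tag{4}
$$

where $0<\mu_1<1<\mu_2$ and $\alpha\in(0,1]$. The *published constants* are $K=5$, $\alpha=\frac12$, $\mu_1=0.99$, $\mu_2=1.01$, $\eta=10^{-15}$, $\underline\rho=10^{-6}$ and $\overline\rho=10^6$, with $|y_i|\le10^{-15}$ read as zero. The *unclipped* rule has $\underline\rho=0$, $\overline\rho=\infty$ and an exact zero test. It is the version analyzed in [4].

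Classical convergence theory for varying penalties requires summable changes [5], which (4) does not enforce. In a sequel [6], Zaupa and Johansson study bounded rules when $G$ has full row rank. They prove global convergence if $K$ exceeds a problem-dependent threshold, and they obtain a local linear factor that can be made arbitrarily small. They also recommend taking $\eta$ of the order of $\varepsilon$, which is the regime studied here.

The earlier solver superADMM [7] multiplies or divides each penalty by a constant, according to whether the constraint is active. Its authors observe superlinear convergence numerically.

## III. Iteration Counts after Identification

Throughout this section the rule is unclipped and $\theta=\alpha/2$. Unmarked norms are Euclidean.

### A. Reduced Dynamics

Fix a primal-dual solution $(w^\star,z^\star,y^\star)$. Let $\mathbb A=\{i:y_i^\star\ne0\}$, let $\mathbb I$ be its complement, and let $A$ and $B$ be the corresponding row blocks of $G$.

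**Definition 1.** A pair $(z,y)$ is *aligned* if $\operatorname{sign}y=\operatorname{sign}y^\star$ and $z_{\mathbb A}=z^\star_{\mathbb A}$.

**Assumption 1.** The pair $(z^{(k)},y^{(k)})$ is aligned for all $k\ge\bar K$.

For $k\ge1$, the condition on $z$ follows from the condition on $y$ and the projection in (2). This is therefore the identification assumption of [4]. Define

$$
x^{(k)}=\begin{bmatrix}y_{\mathbb A}^{(k)}\\ z_{\mathbb I}^{(k)}\end{bmatrix},\qquad
D^{(k)}=\begin{bmatrix}\rho_{\mathbb A}^{(k)}&0\\0&(\rho_{\mathbb I}^{(k)})^{-1}\end{bmatrix},\qquad
r^{(k)}=\begin{bmatrix}Aw^{(k)}-z_{\mathbb A}^\star\\ \rho_{\mathbb I}^{(k-1)}(z_{\mathbb I}^{(k)}-z_{\mathbb I}^{(k-1)})\end{bmatrix},
$$

and $e^{(k)}=w^{(k)}-w^\star$. For $k>\bar K$, the dual update and the optimality condition of the $w$-update give

$$
x^{(k)}-x^{(k-1)}=D^{(k-1)}r^{(k)}, \tag{5}
$$

$$
Ae^{(k)}=r^{(k)}_{\mathbb A},\qquad Be^{(k)}=z^{(k)}_{\mathbb I}-z^\star_{\mathbb I},\qquad He^{(k)}+A^\top(y^{(k)}_{\mathbb A}-y^\star_{\mathbb A})+B^\top r^{(k)}_{\mathbb I}=0. \tag{6}
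$$

Moreover $r_p=(r_{\mathbb A},0)$ and $r_d=B^\top r_{\mathbb I}$. Hence $R^{(k)}\le\gamma\|r^{(k)}\|_\infty$, where $\gamma=\max\{1,\|G^\top\|_\infty\}$.

At an update with $k>\bar K$, both cases of (4) take the same form:

$$
D_i^{(k)}=D_i^{(k-1)}\max\big\{\beta_i,\ (|r_i^{(k)}|/\eta)^\theta\big\}. \tag{7}
$$

Here $\beta_i=\mu_2^\alpha$ on $\mathbb A$ and $\beta_i=\mu_1^{-\alpha}$ on $\mathbb I$. In particular $D^{(k)}$ is nondecreasing. We put

$$
\beta=\min\{\mu_2^\alpha,\mu_1^{-\alpha}\}>1,\qquad \Lambda=\max\{1,\|(D^{(\bar K)})^{-1}\|\}.
$$

### B. Theoretical Analysis

The entries of $D$ can grow at very different speeds, so an estimate in terms of the smallest one is too weak. The first proposition shows that each residual is controlled by its own entry.

**Proposition 1.** There is $C\ge1$, depending only on $H$ and $G$, such that under Assumption 1

$$
D_i^{(k)}|r_i^{(k+1)}|\le C\Lambda\|r^{(l)}\|_\infty\qquad\text{for all }i\text{ and all }\bar K<l\le k. \tag{8}
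$$

*Proof.* We write $c$ for constants that depend only on $H$ and $G$.

Let $\Pi_0$ be the orthogonal projector onto $\ker A$. The map $e\mapsto(Ae,\Pi_0He)$ is injective, so (6) yields

$$
\|e^{(k)}\|+\|A^\top(y_{\mathbb A}^{(k)}-y_{\mathbb A}^\star)\|\le c\|r^{(k)}\|. \tag{9}
$$

Take any $\bar x=(\bar y,z^\star_{\mathbb I})$ with $A^\top\bar y=A^\top y^\star_{\mathbb A}$. By (6), $(x^{(k)}-\bar x)^\top r^{(k)}=-\|e^{(k)}\|_H^2\le0$. With $D=D^{(k)}$, equation (5) then gives

$$
\|x^{(k+1)}-\bar x\|_{D^{-1}}^2+\|r^{(k+1)}\|_D^2\le\|x^{(k)}-\bar x\|^2_{D^{-1}}.
$$

This is the usual ADMM Lyapunov inequality. As observed in [6], increasing $D$ can only decrease the Lyapunov function. Since $D^{(k)}\succeq\Lambda^{-1}I$, we obtain

$$
\|r^{(k+1)}\|\le\Lambda\|x^{(l)}-\bar x\|\qquad(\bar K\le l\le k). \tag{10}
$$

For $l>\bar K$, (9) allows us to choose $\bar y$ so that $\|x^{(l)}-\bar x\|\le c\|r^{(l)}\|$. Thus both $\|r^{(k)}\|$ and $\|r^{(k+1)}\|$ are at most $c\Lambda\|r^{(l)}\|$.

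The two blocks of $D^{(k)}r^{(k+1)}$ are

$$
q=y_{\mathbb A}^{(k+1)}-y_{\mathbb A}^{(k)}=\rho_{\mathbb A}^{(k)}Ae^{(k+1)}\qquad\text{and}\qquad B(e^{(k+1)}-e^{(k)}).
$$

By (9), the second block and $A^\top q$ have norm at most $c\Lambda\|r^{(l)}\|$.

It remains to show that $\|q\|\le c\|A^\top q\|$ uniformly in the penalties. This is the bound of Stewart and Todd [8], [9], and the argument is short. The vector $q$ has the sign pattern of some $p\in\operatorname{range}A$. Every nonzero $q'$ in the closure of the set of vectors with this pattern satisfies $p^\top q'>0$, and hence $A^\top q'\ne0$. Compactness gives a constant for each of the finitely many patterns. ∎

After taking logarithms, (7) says that the residual raises the penalty, and (8) says that the penalty lowers the residual. Together they form an oscillator. For $t>0$ define

$$
h_0=1,\qquad h_{j+1}=h_j-t(h_0+\dots+h_j),\qquad J(t)=\min\{j:h_j\le0\}. \tag{11}
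$$

**Proposition 2.** If $t\ge1$, then $J(t)=1$. If $t<4$ and $\omega=\arccos(1-t/2)$, then

$$
h_j=\frac{\cos\big((j+\frac12)\omega\big)}{\cos(\omega/2)},\qquad J(t)=\Big\lceil\frac{\pi}{2\omega}-\frac12\Big\rceil. \tag{12}
$$

Moreover, a sequence of positive numbers with $\ell_{j+1}\le\ell_j-t(\ell_0+\dots+\ell_j)$ has at most $J(t)$ terms.

*Proof.* We have $h_1=1-t$. Setting $h_{-1}=1$, we also have $h_{j+1}=(2-t)h_j-h_{j-1}$. These identities give the first two claims.

For the last claim, let $L_j$ and $M_j$ be the partial sums of $\ell$ and $h$. Suppose that $h_0,\dots,h_j>0$ and $\ell_j/L_j\le h_j/M_j$, as is the case for $j=0$. If the term $\ell_{j+1}$ exists, then

$$
0<\frac{\ell_{j+1}}{L_j}\le\frac{\ell_j}{L_j}-t\le\frac{h_j}{M_j}-t=\frac{h_{j+1}}{M_j}.
$$

Hence $h_{j+1}>0$. Applying the increasing function $s\mapsto s/(1+s)$ gives $\ell_{j+1}/L_{j+1}\le h_{j+1}/M_{j+1}$, which continues the induction. ∎

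We can now bound the iteration count.

**Theorem 1.** Let Assumption 1 hold, let $0<\gamma\eta\le\varepsilon$, and put $\Gamma=\max\{\beta,(\varepsilon/(\gamma\eta))^\theta\}$. After iteration $\bar K$ the algorithm makes at most

$$
N=m\left(J(\theta)+\Big\lceil\frac{\log(C\Lambda^2)}{\log\Gamma}\Big\rceil\right)
$$

penalty updates, and it stops by iteration $\bar K+(N+1)K$. Since $\Gamma\ge\beta$, the number $N$ is bounded independently of $\varepsilon$, $\eta$ and $x^{(\bar K)}$, for given $\Lambda$.

*Proof.* Charge an update at iteration $k>\bar K$ to an index $i$ with $|r_i^{(k)}|=\|r^{(k)}\|_\infty$. Because (3) failed, $|r_i^{(k)}|>\varepsilon/\gamma\ge\eta$. By (7), the update multiplies $D_i$ by at least $\Gamma$.

Fix $i$. Initially $D_i\ge1/\Lambda$, so after $\lceil\log(C\Lambda^2)/\log\Gamma\rceil$ charges we have $D_i\ge C\Lambda$. Let $k_0<k_1<\cdots$ be the later updates charged to $i$, and set $\ell_j=\log(|r_i^{(k_j)}|/\eta)>0$. By (7),

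$$
D_i^{(k_{j+1}-1)}\ge C\Lambda\exp\big(\theta(\ell_0+\dots+\ell_j)\big).
$$

Apply (8) with $l=k_j$ and $k=k_{j+1}-1$. Since $\|r^{(k_j)}\|_\infty=|r_i^{(k_j)}|$, we get

$$
\ell_{j+1}\le\ell_j-\theta(\ell_0+\dots+\ell_j).
$$

Proposition 2 allows at most $J(\theta)$ such updates. Summing over $i$ completes the proof. ∎

For $\alpha=\frac12$ we have $J(\theta)=3$. Thus $4m$ updates suffice when $\varepsilon/\eta$ is a large enough constant. The next theorem shows that typically all coordinates move together, so that the factor $m$ disappears. It also verifies Assumption 1 for warm starts.

**Theorem 2.** Suppose that the rows of $A$ are independent and that $a_i<z_i^\star<b_i$ for $i\in\mathbb I$. Take $t=K\theta$ in (11) and write $J=J(K\theta)$. Let $\ell_k=1$ for $k\le K$, and for larger $k$ let $\ell_k$ interpolate linearly between the values $\ell_{(j+1)K}=h_j$.

(a) There is $\delta>0$ such that every aligned start with $\Lambda\|x^{(0)}-x^\star\|<\delta$ satisfies Assumption 1 with $\bar K=0$, for every $\eta$.

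(b) For Lebesgue-almost every such pair $(x^{(0)},\rho^{(0)})$, the iterates satisfy

$$
R^{(k)}=\Theta\big(\eta^{1-\ell_k}\big)\quad\text{as }\eta\to0,\qquad1\le k\le(J+1)K.
$$

In particular, if $\varepsilon/\eta$ is fixed and $h_J\ne0$, then for all small $\varepsilon$ the algorithm stops after exactly $J$ penalty updates.

*Proof.* Since $A$ has independent rows, the system (6) has a unique solution for every $r\in\mathbb R^m$. It therefore defines a matrix $S$ with $x^\star-x=Sr$ and $r^\top Sr=e^\top He\ge0$. With $u=x^\star-x$, equation (5) becomes

$$
r^{(k+1)}=(D^{(k)}+S)^{-1}u^{(k)},\qquad u^{(k+1)}=Sr^{(k+1)}. \tag{13}
$$

(a) Run (13) and (7) from the given start, without regard to signs. The derivation of (10) still applies and gives $\|u^{(k)}\|\le\|S\|\Lambda\|u^{(0)}\|$ for $k\ge1$. If $\delta$ is small, then $y_{\mathbb A}$ keeps its signs and $z_{\mathbb I}$ stays strictly between its bounds. By induction, these are the iterates of (2).

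(b) We first record some properties of $X=\operatorname{range}S$.

* If $Sr=0$, then $e=0$, so (6) gives $r_{\mathbb A}=0$ and $B^\top r_{\mathbb I}=0$. The converse also holds. Hence $R^{(k)}$ and $\|u^{(k)}\|$ agree up to constant factors.
* Since $S+S^\top\succeq0$, we have $X^\perp=\ker S$. As $G$ has no zero row, this kernel contains no coordinate vector. Thus $X$ lies in no coordinate hyperplane.
* If $W$ is positive diagonal, then $SW$ is invertible on $X$. Indeed, $u\in X$ and $SWu=0$ imply $u^\top Wu=0$.

The first $K$ iterations do not depend on $\eta$. Let $1\le j\le J$ and $d_j=\theta(h_0+\dots+h_{j-1})>0$. We claim that for $jK\le k<(j+1)K$,

$$
D^{(k)}=\eta^{-d_j}\big(\tilde D^{(k)}+o(1)\big),\qquad r^{(k+1)}=\eta^{1-\ell_{k+1}}\big(\tilde r^{(k+1)}+o(1)\big).
$$

The coefficients start from $\tilde r^{(K)}=r^{(K)}$ and $\tilde D^{(K-1)}=D^{(0)}$. They obey

$$
\tilde u^{(k)}=S\tilde r^{(k)},\qquad \tilde r^{(k+1)}=(\tilde D^{(k)})^{-1}\tilde u^{(k)},
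$$

and $\tilde D_i^{(k)}=\tilde D_i^{(k-1)}|\tilde r_i^{(k)}|^\theta$ at updates.

The claim follows by induction, provided that no entry of $\tilde r^{(jK)}$ vanishes. Indeed, at the $j$th update $|r_i|/\eta$ has order $\eta^{-h_{j-1}}\to\infty$, so the second term in (7) applies. Since $D^{(k)}\to\infty$, the term $S$ in $(D^{(k)}+S)^{-1}$ is negligible, and each iteration lowers $\ell_k$ by $d_j$. If also no $\tilde u^{(k)}$ vanishes, the estimate for $R^{(k)}$ follows.

It remains to show that these provisos exclude only a null set. On $X\times\mathbb R^m_{>0}$ consider the maps

$$
\Psi(u,D)=(D(D+S)^{-1}u,\,D),\qquad \Phi_0(u,D)=(SD^{-1}u,\,D),\qquad \Phi_1(u,D)=(SD^{-1}u,\,D'),
$$

where $D_i'=D_i^{1-\theta}|u_i|^\theta$. The identity $D(D+S)^{-1}u=u-S(D+S)^{-1}u$ shows that $\Psi$ preserves $X$. Both $\Psi$ and $\Phi_0$ are therefore diffeomorphisms.

Where all $u_i\ne0$, the pair $(u,D')$ is a smooth system of coordinates, in which

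$$
(D^{-1}u)_i=\operatorname{sign}(u_i)\,(|u_i|/D_i')^{1/(1-\theta)}.
$$

For fixed $D'$, the derivative of $SD^{-1}u$ thus has the form $SW$. So $\Phi_1$ is a local diffeomorphism off a closed null set.

The first iteration maps $(u^{(0)},D^{(0)})$ diffeomorphically to $(r^{(1)},D^{(0)})$. It then maps this pair into $X\times\mathbb R^m_{>0}$ by a submersion, on the set where $r^{(1)}$ has no zero entry. Every later step for the coefficients is $\Phi_0$ or $\Phi_1$, preceded by $\Psi$ during the first $K$ iterations. Preimages of null sets under submersions are null, and only finitely many steps are involved. This proves the estimate almost everywhere.

Finally, $\ell_k>0$ for $k\le JK$, while $\ell_{(J+1)K}=h_J<0$ if $h_J\neq0$. This gives the number of updates. ∎

Each update costs one refactorization. By (12), their number is about $\pi/\sqrt{2K\alpha}$ when $K\alpha$ is small, and it is one when $K\alpha>2$. For $K=5$ and $\alpha=\frac12$ we have $\ell_9=0$ and $\ell_{10}<0$. The algorithm then stops at iteration 9 or 10 for all small $\varepsilon$, whatever the size of the problem.

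The exceptional starts in Theorem 2 do exist. The following construction adapts the Krylov-subspace argument behind classical lower bounds [10].

**Proposition 3.** For every $m\ge2$ there are a problem with $G=I$, a start as in Theorem 2(a) with $\rho^{(0)}=I$, and $\varepsilon_0>0$ such that $R^{(k)}>\varepsilon_0$ for all $1\le k<m$ and all $\eta$.

*Proof.* Take $g=0$ and the box $[-1,1]^m$, so that no constraint is active. Let $H$ have distinct eigenvalues. Let $z^{(0)}$ be small, with a nonzero component along each eigenvector.

A coordinate that has never moved has penalty $\varrho_k=\mu_1^{\alpha\lfloor k/K\rfloor}$. Put $q_k(s)=\prod_{l<k}(s+\varrho_l)$ and

$$
\mathcal K_k=\{p(H)\,q_k(H)^{-1}Hz^{(0)}:\deg p<k\},\qquad0\le k\le m.
$$

These spaces are nested and $\dim\mathcal K_k=k$. After rotating $H$ and $z^{(0)}$, we may assume that $\mathcal K_k$ is spanned by the first $k$ coordinate vectors.

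We claim that $d^{(k)}=z^{(k)}-z^{(0)}$ lies in $\mathcal K_k$. If this holds up to $k$, then $\rho_i^{(k)}=\varrho_k$ for $i>k$. The $w$-update then gives

$$
(H+\varrho_kI)d^{(k+1)}=-Hz^{(0)}+\rho^{(k)}d^{(k)}-(\rho^{(k)}-\varrho_kI)d^{(k+1)}\in-Hz^{(0)}+\mathcal K_k.
$$

Hence $d^{(k+1)}\in\mathcal K_{k+1}$.

Also $z^{(0)}\notin\mathcal K_{m-1}$. Otherwise a nonzero polynomial $q_{m-1}(s)-sp(s)$ of degree less than $m$ would vanish at all $m$ eigenvalues. Thus $z_m^{(k)}=z_m^{(0)}\ne0$ for $k<m$, and $r_d^{(k)}=-Hz^{(k)}$ is bounded away from zero. ∎

We close the section with three remarks.

First, (8) with $l=k$ gives

$$
\|r^{(k+1)}\|_\infty\le C\Lambda^2\beta^{-\lfloor(k-\bar K)/K\rfloor}\|r^{(k)}\|_\infty.
$$

Multiplying these inequalities and using (9) proves the rate of [4] for arbitrary $G$. Dependent active rows are allowed.

Second, a bounded count requires unbounded update factors. For $G=I$ the matrix $S$ is invertible, and (13) gives

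$$
\|r^{(k+1)}\|\ge\frac{\|r^{(k)}\|}{1+\|S^{-1}\|\,\|D^{(k)}\|}.
$$

Unless it has already reached the solution, a rule with bounded factors, such as that of [7], needs $\Omega(\sqrt{\log(1/\varepsilon)})$ iterations after identification. With fixed clipping bounds it needs $\Omega(\log(1/\varepsilon))$.

Third, a known active set can also be exploited by one direct solve, as in the polishing step of OSQP [2]. Theorem 1 shows that (4) reaches a bounded count with no such step. The independence of the initial residual is a discrete counterpart of fixed-time stability [11].

## IV. Cold Starts

The same large factor can be harmful before identification. Every residual of order one changes its penalty by about $\eta^{\pm\theta}$. If an update acts on a wrong guess of the active set, the next update can undo it, while the iterations in between erase all progress.

To realize this, let

$$
\hat H^{-1}=\begin{bmatrix}249&300\\300&361.5\end{bmatrix}\succ0,\qquad \bar s=\begin{bmatrix}-50\\-100\end{bmatrix}.
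$$

For a positive diagonal matrix $T$, consider

$$
\text{minimize}\quad50\,(Tw-\bar s)^\top\hat H(Tw-\bar s)\qquad\text{subject to}\quad w\ge0, \tag{14}
$$

started from $z^{(0)}=y^{(0)}=0$ and $\rho^{(0)}=100T^2$. The solution satisfies $Tw^\star\approx(32.99,0)$ and is strictly complementary.

**Theorem 3.** In each of the following cases, $R^{(k)}\ge10$ for all $k\ge1$, and Assumption 1 fails for every $\bar K$.

(a) $T=I$, and the rule (4) uses the published constants.

(b) $T$ is the fixed matrix in (17) below, the rule is unclipped with $K=5$ and $\alpha=\frac12$, and $\eta>0$ is sufficiently small.

*Proof.* We use the variables $s=Tw$, $\zeta=Tz$, $\lambda=-(100T)^{-1}y$ and $\hat\rho=(100T^2)^{-1}\rho$. Iteration (2) becomes

$$
\begin{aligned}
s^+&=\bar s+(\hat H+\hat\rho)^{-1}\big(\hat\rho(\zeta-\bar s)+\lambda\big),\\
\zeta^+&=\max\{0,s^+-\hat\rho^{-1}\lambda\},\qquad\lambda^+=\max\{0,\lambda-\hat\rho s^+\}.
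\end{aligned}\tag{15}
$$

The residuals are $r_p=T^{-1}(s^+-\zeta^+)$ and $r_d=100T\hat\rho(\zeta^+-\zeta)$.

When $\hat\rho=I$, the vector $v=\zeta-\lambda$ evolves by

$$
v^+=\tfrac12v+\big(P-\tfrac12I\big)|v|+\begin{bmatrix}19\\-16\end{bmatrix},\qquad P=(\hat H+I)^{-1}=\begin{bmatrix}0.42&0.48\\0.48&0.60\end{bmatrix}. \tag{16}
$$

This map is nonexpansive because $0\prec P\prec I$. Table I lists its first five iterates from $v=0$.

**Table I.** Exact iterates of (16), and the matrices $U_k$ used in part (b), rounded to four decimals.

| $k$ | $v_1^{(k)}$ | $v_2^{(k)}$ | first row of $U_k$ | second row of $U_k$ |
|---|---|---|---|---|
| 1 | 19 | −16 | (−19, 0) | (0, 16) |
| 2 | 34.66 | −13.28 | (−23.64, 7.68) | (9.12, 3.68) |
| 3 | 39.9316 | −4.6752 | (−10.8228, 4.992) | (14.9952, −10.8192) |
| 4 | 38.015368 | 1.297088 | (4.5684, −3.0966) | (11.1930, −12.6961) |
| 5 | 35.5890568 | 3.02562944 | (9.7177, −7.3947) | (−2.2844, 0.5665) |

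(a) We show that ten iterations map the set

$$
\{\hat\rho=I,\ \zeta=0,\ \lambda\ge0,\ \|\lambda\|\le0.1\}
$$

into itself. The initial state belongs to this set.

*Iterations 1–5.* By nonexpansiveness, $v$ stays within $0.1$ of the values in Table I. Each step moves $\zeta_1$ by more than $1$, so $R>100$.

At iterations 4 and 5 we have $v>0$, and hence $y=0$. At the update, $r_p=0$ and both entries of $r_d$ exceed $150$ in magnitude. Therefore

$$
\tilde\rho_i\le100\sqrt{10^{-15}/150}<10^{-6}.
$$

After clipping, the new penalty is $\rho_i=\sqrt{100\cdot10^{-6}}=10^{-2}$, that is, $\hat\rho=10^{-4}I$. At this point $\|\zeta-\bar s\|<135$.

*Iterations 6–10.* Since $\|\hat H^{-1}\|\le\operatorname{tr}\hat H^{-1}=610.5$, we have $\|(\hat H+\hat\rho)^{-1}\hat\rho\|<0.058$. We claim that

$$
\|s^{(5+l)}-\bar s\|\le8l\qquad(1\le l\le5).
$$

For $l=1$ this follows from $0.058\cdot135<8$. If it holds up to $l\le4$, then those iterates are negative. Hence $\zeta=0$ and $\lambda=-\hat\rho(s^{(6)}+\dots+s^{(5+l)})$. Using $\|\bar s\|<112$ in (15) gives

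$$
\|s^{(6+l)}-\bar s\|\le0.058\,(l+1)(112+4l)<8(l+1),
$$

which proves the claim.

In these five iterations, therefore, $z=0$ and both entries of $r_p=s$ are at most $-10$. At the update, $|y_i|\ge0.5$ and $z$ has not moved. Therefore

$$
\tilde\rho_i\ge10^{-2}\sqrt{10/10^{-15}}=10^6.
$$

After clipping, the new penalty is $\sqrt{10^{-2}\cdot10^6}=100$, so $\hat\rho=I$ again. Finally, $\|\lambda\|\le10^{-4}\cdot5\cdot152<0.1$.

(b) Let $\nu(\xi)=\hat\rho(\zeta^{(4)}-\zeta^{(5)})$ be the result of running (15) from $\zeta=\lambda=0$ with $\hat\rho=\operatorname{diag}(e^{\xi})$. No entry of $v$ in Table I vanishes, so $\nu$ is smooth near $\xi=0$. Its value there is $\nu(0)=(2.4263112,\,-1.72854144)$. We choose

$$
T_i^2=\frac{|\bar s_i|}{100\,|\nu_i(0)|}. \tag{17}
$$

Start ten iterations with $\zeta=0$ and with small $\xi$ and $\lambda\ge0$. The first five have the signs of Table I. For small $\eta$, the first update multiplies $\hat\rho_i$ by

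$$
\Big(\frac{\eta}{100\,T_i|\nu_i(\xi)|}\Big)^{1/4}\big(1+O(\|\lambda\|)\big).
$$

By (15), the next five iterations have $s=\bar s+O(\eta^{1/4})<0$ and $\zeta=0$. They end with a multiplier of size $O(\eta^{1/4})$. The second update multiplies $\hat\rho_i$ by

$$
\Big(\frac{|\bar s_i|}{T_i\eta}\Big)^{1/4}\big(1+O(\eta^{1/4})\big).
$$

The powers of $\eta$ cancel, and (17) gives

$$
\xi^+=F(\xi)+O(\|\lambda\|+\eta^{1/4}),\qquad F_i(\xi)=\xi_i-\tfrac14\log\frac{\nu_i(\xi)}{\nu_i(0)}. \tag{18}
$$

We next show that the fixed point $0$ of $F$ is attracting. Let $\partial$ denote the Jacobian with respect to $\xi$ at $0$. Differentiating (15) gives

$$
\partial s^{(k)}=PU_k,\qquad U_k=\operatorname{diag}(\zeta^{(k-1)}-s^{(k)})+\partial\zeta^{(k-1)}+\partial\lambda^{(k-1)}.
$$

The signs in Table I close this recursion. In the first coordinate, $\zeta_1^{(k)}=s_1^{(k)}$ and $\lambda_1^{(k)}=0$. In the second coordinate, the nonzero variables are

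$$
\lambda_2^{(k)}=\lambda_2^{(k-1)}-e^{\xi_2}s_2^{(k)}\quad(k\le3),\qquad \zeta_2^{(4)}=s_2^{(4)}-e^{-\xi_2}\lambda_2^{(3)}.
$$

This produces the matrices $U_k$ of Table I, and $\partial\nu=(I-P)U_5$. Hence $\partial F=I-\frac14M$, where

$$
M=\operatorname{diag}(\nu(0))^{-1}(I-P)U_5\approx\begin{bmatrix}2.7749&-1.8797\\3.2271&-2.1845\end{bmatrix}.
$$

We have $0.58<\operatorname{tr}M<0.60$. From $\det(I-P)=0.0016$ and $-11.4<\det U_5<-11.3$ we get $0.004<\det M<0.005$. Both eigenvalues of $M$ are therefore real and lie in $(0,0.6)$. So $\partial F$ has spectral radius less than one.

In a suitable norm, $F$ thus maps a small closed ball $\mathcal B$ around $0$ into its interior. Choose $\delta'>0$ small, and then let $\eta$ be small. By (18), ten iterations map the set

$$
\{\xi\in\mathcal B,\ \zeta=0,\ \lambda\ge0,\ \|\lambda\|\le\delta'\}
$$

into itself. Since $0.4<T_i<0.8$, we have $\|r_d\|_\infty>10$ in the first five iterations and $\|r_p\|_\infty>10$ in the last five.

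In both (a) and (b), $y^{(k)}=0$ for $k\equiv5\pmod{10}$, and $y^{(k)}<0$ for positive multiples $k$ of $10$. The signs therefore never settle. ∎

Theorem 3 is consistent with the global result of [6], which requires $K$ to be large. Part (a) shows that some such requirement is necessary.

Cycling is also known for the primal-dual active-set method, which ADMM resembles when its penalties are extreme. That method, however, converges on strictly convex two-variable problems with nonnegativity constraints [12]. The cycle found here comes from the return to moderate penalties.

## V. Conclusion

We determined how the iteration count of the square-root per-constraint rule depends on the tolerance. After identification, and without clipping, the count is bounded. It is linear in the number of constraints at worst, and independent of the dimension for almost every warm start of a nondegenerate problem. From a cold start, the algorithm can fail to terminate with only two variables, with or without clipping.

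Two questions remain open. One is which restriction on consecutive updates would exclude such cycles while keeping the bounded local count. The other is how much of the local result survives in finite precision.
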